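# Recursive least squares at nearly the cost of LMS, in closed loop

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yao, Bhatnagar and Szepesvári asked whether the transient performance of recursive least squares (RLS) can be had at the price of the least mean square (LMS) algorithm. We study this question in closed loop, where the data may depend arbitrarily on all earlier predictions. We give a randomized algorithm that processes $T$ observations in dimension $d$ with $\tilde O(Td+d^\omega)$ operations and $\tilde O(d^2)$ memory, where $\omega$ is the exponent of matrix multiplication. This is the best known cost of a single batch least squares solution. With high probability and at all times, the algorithm obeys the error bound of RLS, with the leverages inflated by a factor $1+\varepsilon$ and a small additive term. In particular, it has the logarithmic regret of the Vovk–Azoury–Warmuth predictor, with the same leading constant up to $1+\varepsilon$. Nothing is assumed about the eigenvalue spread. The main tool is a lemma showing that a Gaussian sketch of width $m$ survives nearly $m^2$ adaptive noisy observations, provided that they are spread over its columns.**

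## I. INTRODUCTION

Suppose that pairs $(\phi_t,y_t)\in\mathbb R^d\times\mathbb R$ arrive one at a time, and that $y_t$ is to be predicted from $\phi_t$ and the earlier pairs. The LMS rule
$$\theta_t=\theta_{t-1}+\alpha_t(y_t-\phi_t'\theta_{t-1})\phi_t$$
takes $O(d)$ operations per step, but it slows down when the features are badly conditioned. RLS takes $O(d^2)$ operations per step and maintains the minimizer $\theta_t^{\rm RLS}$ in
$$E_t^*=\min_\theta\Big\{\lambda\|\theta\|^2+\sum_{s\le t}(y_s-\phi_s'\theta)^2\Big\}.$$
Put $A_t=\lambda I+\sum_{s\le t}\phi_s\phi_s'$ and $h_t=\phi_t'A_{t-1}^{-1}\phi_t$. The transient behavior of RLS is described by a classical identity, valid for every data sequence [13]:
$$\sum_{t\le\tau}\frac{(y_t-\phi_t'\theta^{\rm RLS}_{t-1})^2}{1+h_t}=E^*_\tau. \tag{1}$$
It underlies both logarithmic regret [3], [19] and the analysis of least squares in feedback systems [15].

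Yao, Bhatnagar and Szepesvári [21] asked for an algorithm with the transient efficiency of RLS and the complexity of LMS. Their LMS-2 learns the Newton direction in an auxiliary vector on a faster timescale. They proved its convergence for i.i.d. data, compared the transients experimentally, and named dependent data and reinforcement learning as next steps.

In control and reinforcement learning, the features depend on earlier outputs of the learner. This does not affect (1), but it is a serious obstacle to randomized shortcuts. The outputs reveal information about a random sketch, and later inputs can exploit that information [11]. We show that a near version of (1) can nevertheless be achieved in closed loop at total cost $\tilde O(Td+d^\omega)$. The amortized cost per step is thus $\tilde O(d)$ once $T\ge d^{\omega-1}$. One can take $\omega=2.372$ [2], or any $\omega>9/4$ by a recent preprint [17]. The theorem also holds with $\omega=3$.

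We know of no earlier algorithm with logarithmic regret and $o(d^2)$ cost per step for general features in closed loop. Fast transversal filters need shift structure [13]. Sketched Newton methods need a nearly low-rank spectrum [16], and efficient general versions of the online Newton step spend $d^2$ per round [20].

The closest result is due to Jiang, Peng and Weinstein [14]. Under adaptive insertions, they maintain a vector whose loss on the past data is within a factor $1+\varepsilon$ of optimal, in time $\tilde O(\mathrm{nnz}+d^5)$. This guarantee does not imply logarithmic regret. They also show, under the online matrix-vector conjecture, that maintaining the RLS vector to high accuracy costs $d^{2-o(1)}$ per step.

Several of our ingredients are borrowed. Online row sampling is due to Cohen, Musco and Pachocki [7], and its validity for adaptive streams with $\tilde O(d)$ rows to Goranci et al. [10]. Sampled Hessians appear in online Newton methods in [5]. The binary schedule goes back to [4], and adding the iterates of several learners is studied in [8]. That noise can give a quadratic gain in the lifetime of a sketch is known from differential privacy [12].

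## II. THE NEW ALGORITHM

RLS can move from time $a$ to time $b$ in one step:
$$\theta_b=\theta_a+u,\qquad u=A_b^{-1}\sum_{a<t\le b}(y_t-\phi_t'\theta_a)\phi_t.$$
As in LMS-2, the correction $u$ comes from regressing errors on features. We keep one such correction for every timescale $2^j$ and compute it in a random subspace of dimension $\tilde O(2^j)$.

Each timescale uses a slightly larger gain than the next slower one. This pays for the distortion of the subspace and leaves a surplus proportional to the squared size of the correction. We spend the surplus on adding noise to the predictions. The noise hides the subspaces well enough for them to be reused.

By rescaling the features, take $\lambda=1$. Let $R\ge1$ bound the data, let $0<\varepsilon\le1/4$ be the accuracy, and let $0<\eta<1$ be the failure probability. Set
$$L=\Big\lceil C_0\log\frac{2dTR}{\varepsilon\eta}\Big\rceil,\quad \delta=\frac\varepsilon L,\quad \kappa=\frac{\delta}{L^5},\quad r=L^3,$$
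$$q=\lceil L^{11}/\kappa^4\rceil,\quad \rho=L^2/\delta^2,\quad N=\lceil\rho dL^2\rceil.$$
Let $J,K$ be the least integers with $2^J>T$ and $r^K>N$. The absolute constant $C_0$ is so large that $J,K\le L/10$, and that each fixed polynomial in $d,T,R,1/\varepsilon,1/\eta,L$ arising below is at most $e^{L/8}$. The notation $\tilde O$ hides powers of $L/\varepsilon$.

### A. A Tower of Sketches

A *tower* stores rows $x_1,x_2,\dots$, at most one per round. Let $i_t$ be their number after round $t$. Let $X_{n,i}$ be the matrix with rows $x_{n+1}',\dots,x_i'$, and put $S_i=(I+X_{0,i}'X_{0,i})^{-1}$.

The tower has a current sketch $Z$ on each level $k=0,\dots,K$. Each sketch has a *base* $i(Z)$, and $ZZ'$ stands in for $S_{i(Z)}$. On level $K$, the sketch is always the identity, with base $0$.

On level $k<K$, a sketch is created at time $0$ and whenever the pair $(\lfloor i_t/r^k\rfloor,\lfloor t/r^{2k}\rfloor)$ changes. Higher levels are treated first. The new base is $r^k\lfloor i_t/r^k\rfloor$, and the *parent* $\bar Z$ is the current sketch on level $k+1$. With $X=X_{i(\bar Z),i(Z)}$, set
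$$Z=\bar ZFG,\qquad FF'=(I+\bar Z'X'X\bar Z)^{-1}. \tag{2}$$
Here $F$ is a Cholesky factor. The matrix $G$ is fresh, with $m_k=qr^k$ columns and independent $\mathcal N(0,1/m_k)$ entries.

The tower supports three operations. In them, $i$ is the current number of rows, and $\xi$ denotes fresh standard Gaussian noise.

**Probe**$(Z,v,\sigma)$ returns $Z'v+\sigma\xi/\sqrt{m_k}$. On level $K$ it returns $v$.

**Norm**$(v)$ estimates $v'S_iv$. It probes the current level-0 sketch with $\sigma=\|v\|,\|v\|/2,\dots$ until the answer $z$ satisfies $\|z\|\ge\sigma/\kappa$. It then returns $\|z\|^2$. For $v=0$ it returns $0$.

**Solve**$(Z,z)$ approximates $H^{-1}z$, where $H=I+B'B$ and $B=X_{i(Z),i}Z$. Starting from $\alpha=0$, it performs $L^2$ steps of
$$\alpha\leftarrow\alpha+e^{-1}W_{i(Z)}\big(Bz-(I+BB')\alpha\big)$$
and returns $z-B'\alpha$. The matrix $B$ is applied through its two factors.

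The symmetric preconditioners $W_n$ are defined recursively, with $W_i$ empty. Let $r^l$ be the largest power of $r$ not exceeding $i-n$. In all our calls, $r^l$ divides $n$ and $l<K$. Let $\tilde Z$ be the first level-$l$ sketch with base $n$, and put
$$P=\tilde Z\tilde Z',\quad X_1=X_{n,n+r^l},\quad X_2=X_{n+r^l,i},\quad M=I+X_1PX_1'.$$
For $v=(v_1,v_2)$, define
$$v'W_nv=v_1'M^{-1}v_1+\bar v'W_{n+r^l}\bar v,\qquad \bar v=v_2-X_2PX_1'M^{-1}v_1. \tag{3}$$
Each $M^{-1}$ is computed once and stored.

### B. The Updates

We use two towers. The first has dimension $d$. The second has dimension $d+2$, is marked by a superscript $+$, and decides which rows to keep.

Let $\ell(b)$ be the largest power of two dividing $b$. Call $b$ *active* in the rounds $b<t\le b+\ell(b)$. We set $\theta_0=0$ and $\theta_b=\theta_{b-\ell(b)}+u_b$, so that $\theta_{t-1}$ is the sum of the $u_b$ active in round $t$. Put
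$$\gamma_j=e^{3\delta(J+1-j)},\qquad g_I=\sum_{t\in I}\beta_t\phi_t,\qquad s_t^a=\phi_t'(\theta_{t-1}-\theta_a)+\hat h_t\beta_t.$$
Figure 1 defines the remaining quantities.

---

1. Set $\hat h_t=e^\delta\gamma_0\,\mathrm{Norm}(\phi_t)$ and $\vartheta_t^2=\sum_{b\text{ active}}\|w_b\|^2/\ell(b)$.
2. Output $\hat h_t$ and the prediction
$$f_t=\sum_{b\text{ active}}\big(\phi_t'u_b+\kappa\|w_b\|\ell(b)^{-1/2}\xi_{t,b}\big).$$
3. Receive $y_t$. Set $\beta_t=(y_t-f_t)/(1+\hat h_t)$ and $\phi_t^+=(\phi_t,\;y_t-\beta_t,\;\vartheta_t)$.
4. Set $p_t=\min\{1,\rho\,\mathrm{Norm}^+(\phi_t^+)\}$. With probability $p_t$, set $\nu_t=1/p_t$ and insert $\sqrt{\nu_t}\phi_t$ and $\sqrt{\nu_t}\phi_t^+$ into the respective towers. Otherwise set $\nu_t=0$. Create the sketches due at time $t$.
5. Let $b=t$, $\ell(b)=2^j$, $a=b-2^j$ and $g=g_{(a,b]}$. Let $k$ be the lowest level with $r^k\ge2^j$, or $K$ if there is none. Let $Z$ be the level-$k$ sketch that was current at time $a$. Set $u_b=Zw_b$, where
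$$w_b=\mathrm{Solve}\Big(Z,\;e^\delta\gamma_{j+1}\,\mathrm{Probe}\big(Z,g,\kappa\sqrt{\mathrm{Norm}(g)}\big)+Z'\sum_{a<n\le b}\nu_ns_n^a\phi_n\Big).$$

Fig. 1: Round $t$ of the algorithm.

---

The algorithm halts if it would store more than $N$ rows, or if a call of Norm needs more than $L$ probes. We show that this is unlikely.

## III. THEORY

The analysis rests on two assumptions.

**Assumption 1** The pair $(\phi_t,y_t)$ is an arbitrary measurable function of the outputs of rounds $1,\dots,t-1$ and of randomness independent of the algorithm's own.

**Assumption 2** For all $t$, $\|\phi_t\|^2\le\lambda R^2$ and $|y_t|\le R$.

Remarks:

1) The environment sees the outputs exactly and has unlimited computing power. It does not see $\theta_t$. As usual for randomized predictors, $y_t$ is fixed before $f_t$ is revealed.

2) No stationarity, mixing or excitation is required. The bound $R$ enters only through its logarithm.

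3) Real arithmetic, square roots, comparisons, and Gaussian or uniform draws have unit cost. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Block recursion gives the same cost for inverses and Cholesky factors of positive definite matrices.

### A. Transient Analysis

**Theorem 1** *Let Assumptions 1 and 2 hold. Over $T$ rounds, the algorithm uses $\tilde O(Td+d^\omega)$ operations and stores $\tilde O(d^2)$ numbers. With probability at least $1-\eta$, it does not halt, $h_t\le\hat h_t\le(1+\varepsilon)h_t$ for all $t$, and for all $\tau\le T$,*
$$\sum_{t\le\tau}\frac{(y_t-f_t)^2}{1+\hat h_t}\le\sum_{t\le\tau}\frac{(y_t-\phi_t'\theta_{t-1}^{\rm RLS})^2}{1+h_t}+\varepsilon\Big(1+\max_{t\le\tau}\beta_t^2\Big). \tag{4}$$

The last term involves only a single normalized error. The proof uses five lemmas.

Write $P\approx_\delta Q$ *on* $V$ if $e^{-\delta}v'Qv\le v'Pv\le e^\delta v'Qv$ for all $v\in V$. We omit $V$ when it is the whole space. For $P\succeq0$, put $P|X=P-PX'(I+XPX')^{-1}XP$. Then
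$$S_n|X_{n,i}=S_i,\qquad ZZ'|X=Z(I+Z'X'XZ)^{-1}Z',$$
$$v'(P|X)v=\min_\alpha\{(v-X'\alpha)'P(v-X'\alpha)+\|\alpha\|^2\}. \tag{5}$$
Hence, if $V$ contains the rows of $X$,
$$P\approx_\delta Q\text{ on }V\quad\Longrightarrow\quad P|X\approx_\delta Q|X\text{ on }V. \tag{6}$$

*Adaptive observation of a Gaussian matrix.* Let $G$ have $m$ columns and independent $\mathcal N(0,1/m)$ entries. An observer with independent randomness adaptively makes observations of two kinds. An *exact query* returns $G'v$. A *noisy observation* returns $v'Gw+\sigma\xi$, for chosen $v,w$ and $\sigma>0$.

Let $E$ be the final span of the exact queries. For a noisy observation, let $\bar v$ be the part of $v$ orthogonal to the earlier exact queries. Put
$$U=\sum_{\rm noisy}\frac{\|\bar v\|^2}{\sigma^2}ww'.$$

**Lemma 1** *Suppose that the dimensions of $G$ and the number of observed scalars are at most $e^L$. Fix $0<\mu\le1$. Outside an event of probability $e^{-L}$, the inequality $\dim E/m+\|U\|/m^2\le\mu$ implies*
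$$\big|\|G'v\|^2-\|v\|^2\big|=O(L^3\sqrt\mu)\|v\|^2\quad\text{for all }v\in E.$$

**Proof** We first record a tail bound. If $Y_l$ are adapted symmetric matrices and $\log\mathbb E_{l-1}e^{Y_l}\preceq V_l$ with $V_l$ predictable, then $\operatorname{tr}\exp\sum(Y_l-V_l)$ is a supermartingale [18].

Let $\chi_l$ be $\xi_l$ or $\xi_l^2-1$, so that $\mathbb Ee^{x\chi_l}\le e^{2x^2}$ for $|x|\le1/4$. Let $B_l$ be predictable matrices with dimensions $e^{O(L)}$, and fix $s>0$. Apply the supermartingale to the symmetric dilations of $\chi_lB_l/(4s)$, omitting terms with $\|B_l\|>s$. Except with probability $e^{-2L}$,
$$\Big\|\sum B_lB_l'\Big\|,\ \Big\|\sum B_l'B_l\Big\|\le s^2\quad\Longrightarrow\quad\Big\|\sum\chi_lB_l\Big\|=O(Ls). \tag{7}$$

Now condition on the observed scalars one at a time. The law of $G$ remains Gaussian. Its final mean is $M=\sum\xi_lD_l$, where the $D_l$ are predictable matrices and the normalized innovations $\xi_l$ are independent standard Gaussians. The final conditional variance of $\langle G,Y\rangle$ is
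$$\|Y\|_F^2/m-\sum_l\langle D_l,Y\rangle^2.$$
It is nonnegative. Taking $Y=vw'$, with $w$ running over the eigenvectors of $P$, gives
$$\sum_lD_lPD_l'\preceq\frac{\operatorname{tr}P}{m}I\quad\text{for every }P\succeq0. \tag{8}$$

The final covariance does not depend on the order of the realized observations, so we may condition on the exact queries first. Let $\Pi$ project onto $E$. The noisy observations then add a precision operator $\mathcal J\succeq0$, and $(m+\mathcal J)^{-1}\succeq1/m-\mathcal J/m^2$. Thus
$$\sum_l\langle D_l,Y\rangle^2\le\frac{\|\Pi Y\|_F^2}{m}+\frac1{m^2}\sum_{\rm noisy}\frac{(v'(I-\Pi)Yw)^2}{\sigma^2}.$$
Take $Y=e_nz'$ and sum over the coordinate vectors $e_n$. Under the hypothesis of the lemma, this yields
$$\sum_lD_l'D_l\preceq\mu I. \tag{9}$$

For $v\in E$, the vector $G'v$ is known. Therefore $G'v=M'v$ and $\|v\|^2=\sum\|D_l'v\|^2$. It remains to bound $\|MM'-\sum D_lD_l'\|$.

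The diagonal part is $\sum(\xi_l^2-1)D_lD_l'$. By (8) and (9), $\sum(D_lD_l')^2\preceq\mu I$. By (7), this part has norm $O(L\sqrt\mu)$.

For the other terms, use the $O(L)$ dyadic partitions of the index set. At one scale, let $(I_n,I_n^*)$ be the pairs of left and right sibling intervals, and put $M_I=\sum_{l\in I}\xi_lD_l$. The contribution of this scale is
$$\sum_nM_{I_n}M_{I_n^*}'=\sum_n\sum_{l\in I_n^*}\xi_lM_{I_n}D_l', \tag{10}$$
plus its transpose. Apply (7) to $\hat M=[M_{I_1}\ M_{I_2}\ \cdots]$ and to its vectorization. By (8) and (9),
$$\|\hat M\|=O(L),\qquad\|\hat M\|_F=O(L\sqrt{m\mu}).$$
The coefficients in (10) are predictable. By (9) and (8), their two variance sums have norms at most $\mu\|\hat M\|^2$ and $\|\hat M\|_F^2/m$. Both are $O(L^2\mu)$. By (7), the norm of (10) is $O(L^2\sqrt\mu)$. Summing over the scales finishes the proof. ∎

*Row sampling.* Put
$$A_t^+=I+\sum_{n\le t}\phi_n^+(\phi_n^+)',\qquad C_t^+=I+\sum_{n\le t}\nu_n\phi_n^+(\phi_n^+)'.$$
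Their leading $d\times d$ blocks are $A_t$ and $C_t=S_{i_t}^{-1}$. Part (a) of the next lemma is a version of the result of [10]. We prove the form that we need.

**Lemma 2** *Outside an event of probability $O(T^2e^{-L})$, the following hold.*

*(a) If $p_n\ge\min\{1,\frac\rho2(\phi_n^+)'(A_n^+)^{-1}\phi_n^+\}$ for all $n\le t$, then $C_t^+\approx_\delta A_t^+$.*

*(b) On every interval of rounds, the number of insertions and $\sum p_t$ are each at most twice the other plus $O(L)$.*

**Proof** Drop the superscripts, and replace the vectors by zero from the first round in which the hypothesis of (a) fails. For either sign, let $s=\delta\rho/8$ and
$$Y_t=sA_t^{-1/2}\sum_{n\le t}\big(\pm(\nu_n-1)-\delta/4\big)\phi_n\phi_n'\,A_t^{-1/2}.$$
With $z=A_t^{-1/2}\phi_t$ and $D=A_t^{-1/2}A_{t-1}^{1/2}$, we have $DD'=I-zz'$ and
$$Y_t=DY_{t-1}D'+s\big(\pm(\nu_t-1)-\delta/4\big)zz'.$$
If $0<p_t<1$, then $s\|z\|^2/p_t\le\delta/4$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the exponential of the last term has conditional mean at most $I$. The same is immediate if $p_t\in\{0,1\}$. By the Golden–Thompson inequality,
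$$\mathbb E_{t-1}\operatorname{tr}e^{Y_t}\le\operatorname{tr}e^{DY_{t-1}D'},$$
where the conditioning includes $\phi_t$ and $p_t$.

For a unit vector $v$, Jensen's inequality gives $\exp(v'DYD'v)\le v'De^YD'v+1-\|D'v\|^2$. Summing over an eigenbasis of $DYD'$ gives $\operatorname{tr}e^{DYD'}\le\operatorname{tr}e^Y+1$. Hence $\mathbb E\operatorname{tr}e^{Y_t}\le d+2+t$.

Since $s\delta/4=L^2/32$, Markov's inequality gives $Y_t\preceq(s\delta/4)I$ except with probability $e^{-L}$. Then $\pm(C_t-A_t)\preceq\delta A_t/2$, which proves (a).

For (b), let $\iota_t$ indicate an insertion. Apply Markov's inequality to the supermartingales $\prod2^{\iota_t}e^{-p_t}$ and $\prod2^{-\iota_t}e^{p_t/2}$ on each interval. ∎

*Accuracy of the sketches.* After its creation, a level-$k$ sketch is *live* as long as the row count $i$ is at most $i(Z)+r^{k+1}$. The parent of a live sketch is live.

A *test* is a set of at most two vectors, examined at a specified moment for the purposes of the analysis. The tests are:

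- $\{v\}$, just before each probe or prediction involving $v$;
- the empty set, just before each call of Solve;
- $\{g_{(b-\ell(b),b]},\,g_{(b,t]}\}$, at the end of round $t$, for each $b$ with $b\le t\le b+\ell(b)$.

A test is *passed* if every live sketch $Z$ in its tower, of level $k$ say, satisfies
$$ZZ'\approx_{(K-k)\kappa}S_{i(Z)}\quad\text{on the span of the test and }x_{i(Z)+1},\dots,x_i. \tag{11}$$

**Lemma 3** *With probability at least $1-\eta/2$, in both towers, all tests are passed, every probe has noise of norm at most $2\sigma$, and every completed call satisfies $\mathrm{Norm}(v)\approx_\delta v'S_iv$.*

**Proof** *Step 1: what is observed.* Fix a sketch $Z=BG$ of level $k<K$, where $B=\bar ZF$ is determined before $G$ is drawn. Its *service period* runs from its creation until $2r^k$ rounds after it was last current. All probes and predictions using $Z$ or its descendants fall in this period. Throughout it, $i\le i(Z)+3r^k$, so $Z$ is live.

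The quantities $\hat h_t,f_t,\nu_t,w_b$ and the factors $F$, and hence also the data, depend on the sketches in only two ways:

(i) through products $\tilde Z'x_n$, with $\tilde Z$ live and $n>i(\tilde Z)$, which enter (2), Solve and the sum in step 5;

(ii) through noisy numbers $v'\tilde Zw+\sigma\xi$, one per coordinate of a probe and one per term of a prediction.

Every descendant has the form $\tilde Z=Z\Theta$, where $\Theta$ is a product of later factors $F$ and $G$. So an observer of $G$, as in Lemma 1, can reproduce all these quantities if it holds the other random inputs.

This observer queries $B'x_n$ exactly for $i(Z)<n\le i(Z)+r^{k+1}$, as soon as both $Z$ and the row exist. Put $\tilde h_t=\phi_t'C_{t-1}^{-1}\phi_t$. In the first tower, the observer also queries $B'\phi_t$ exactly whenever $\tilde h_t>1$ during the service period. This lets it simulate the prediction terms of those rounds. The remaining items of type (ii) that involve $Z$ or its descendants are its noisy observations. For a given test, it stops at that test and queries $B'v$ exactly for the test vectors.

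Define the *load* of $Z$ by
$$U_Z=\sum\frac{v'S_iv}{\sigma^2}(\Theta w)(\Theta w)',$$
summing over these noisy observations, with $i$ the row count at each. Then
$$U_Z=U_Z^{\rm own}+\sum_{\text{children }c}F_cG_cU_cG_c'F_c', \tag{12}$$
where the first term covers observations of $Z$ itself.

*Step 2: the good event.* For $1\le k<K$, a sketch has at most $r^2+r$ children. Each $G_c$ is fresh and $\|F_c\|\le1$. Thus, for a fixed unit vector $z$, the moment generating function of $m_{k-1}\sum_c\|G_c'F_c'z\|^2$ is dominated at positive arguments by that of a chi-square variable with $(r^2+r)m_{k-1}$ degrees of freedom.

The unit sphere of $\mathbb R^{m_k}$ has a $1/r$-net with at most $(3r)^{rm_{k-1}}$ points. The chi-square tail bound therefore gives, except with probability $e^{-L}$,
$$\Big\|\sum_cF_cG_cG_c'F_c'\Big\|\le r^2\big(1+O(\sqrt{\log r/r})\big)\le r^2(1+1/L). \tag{13}$$

We intersect the events (13), the bounds on probe noise, Lemma 2(b), and the conclusion of Lemma 1 for every sketch and test. In Lemma 1 we take $\mu$ to be a sufficiently large constant times $\kappa^2/L^7$. There are polynomially many events, so their intersection has probability at least $1-\eta/2$. On it, we argue by induction over the tests.

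*Step 3: the induction.* Assume that all earlier tests were passed. In a call of Norm, a probe at $\sigma$ is either the first one or follows an unsuccessful probe at $2\sigma$. In both cases
$$\sigma\ge\tfrac\kappa3(v'S_iv)^{1/2}. \tag{14}$$
At the last probe, the noise has norm at most $2\kappa\|z\|$. Together with (11), this gives $\mathrm{Norm}(v)\approx_\delta v'S_iv$.

Since $(\phi_t^+)'(C_{t-1}^+)^{-1}\phi_t^+\ge\tilde h_t$, it follows that $p_t\ge\min\{1,\tilde h_t\}$ in all completed rounds. By Lemma 2(b), over the service period so far,
$$\sum\min\{1,\tilde h_t\}=O(r^k+L). \tag{15}$$
In particular, the observer makes $O(r^{k+1})$ exact queries.

There are three contributions to $\|U_Z^{\rm own}\|$.

- A level-0 sketch serves at most two calls of Norm. By (14), they contribute $O(m_0/\kappa^2)$.
- Each probe made directly in step 5 contributes at most $2m_k/\kappa^2$. The sketch is current for at most $r^{2k}$ rounds and serves blocks longer than $r^{k-1}$. So there are $O(r^{k+1})$ such probes.
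- Each prediction term with $\tilde h_t\le1$ contributes at most $\tilde h_tr^k/\kappa^2$. There are at most $L$ per round. By (15), their total is $O(L^2r^{2k}/\kappa^2)$.

Hence $\|U_Z^{\rm own}\|=O(qr^{2k+1}/\kappa^2)$. By (12), (13) and induction on the level,
$$\|U_Z\|=O(Lqr^{2k+1}/\kappa^2).$$

At each earlier noisy observation, the parent satisfied (11). By (2) and (6), $BB'\approx_\delta S_{i(Z)}$ on the span of $v$ and the rows of $X=X_{i(Z),i}$. By (5),
$$\min_\alpha\|B'(v-X'\alpha)\|^2\le2v'S_iv.$$
So the matrix $U$ of Lemma 1 is at most $2U_Z$, and
$$\frac{\dim E}{m_k}+\frac{\|U\|}{m_k^2}=O\Big(\frac{Lr}{q\kappa^2}\Big)\le\mu.$$
As $L^3\sqrt\mu=O(\kappa/\sqrt L)$, Lemma 1 gives $ZZ'\approx_\kappa BB'$ on the span in (11) for the present test. Now (11) follows by descending from level $K$, using (2) and (6) at each level. ∎

**Lemma 4** *On the event of Lemma 3, if $\|C_t\|\le e^L$, then the output $w$ of Solve in round $t$ satisfies $\|w-H^{-1}z\|_H\le\kappa\|H^{-1}z\|$.*

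**Proof** Every sketch in (3) is live, because $i-n<r^{l+1}$. If $W_{n+r^l}$ were replaced by $(I+X_2(P|X_1)X_2')^{-1}$, block elimination would make (3) the quadratic form of $(I+X_{n,i}PX_{n,i}')^{-1}$.

By (6) and (11), $W_n$ therefore approximates $(I+X_{n,i}S_nX_{n,i}')^{-1}$, and the accuracy parameter grows by at most $2K\kappa$ per recursive step. There are at most $rK$ steps, so $W_{i(Z)}\approx_1(I+BB')^{-1}$.

Each iteration thus contracts the error in the norm of $I+BB'$ by a factor $1-e^{-2}$. The initial error is at most $\|z\|$, so $\|w-H^{-1}z\|\le(1-e^{-2})^{L^2}\|z\|$. Finally, $\|H\|\le3e^L$ by (11), and the claim follows. ∎

*Combining the timescales.* For a block $I=(a,a^*]$, define
$$\Psi_I(u,\gamma)=2\sum_{t\in I}\beta_t(\phi_t'u-s_t^a)-\frac1\gamma\Big(u'C_au+\sum_{t\in I}\nu_t(\phi_t'u-s_t^a)^2\Big).$$
Its maximum over $u$, denoted $\Psi_I^*(\gamma)$, is nondecreasing in $\gamma$ and is zero for an empty block. Put $\Omega_\tau=\sum_{b\le\tau}\|w_b\|^2$.

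**Lemma 5** *On the event of Lemma 3, if round $\tau$ is completed and $\|C_\tau\|\le e^L$, then*
$$\Psi^*_{(0,\tau]}(\gamma_J)\le-\sum_{t\le\tau}\hat h_t\beta_t^2-\frac\delta{16}\Omega_\tau.$$

**Proof** For a single round, $s_t^{t-1}=\hat h_t\beta_t$ and $\hat h_t\ge\gamma_0\tilde h_t$. Thus
$$\Psi^*_{\{t\}}(\gamma_0)\le\gamma_0\tilde h_t\beta_t^2-2\hat h_t\beta_t^2\le-\hat h_t\beta_t^2.$$

Take a dyadic block of length $2^{j+1}$ with left end $a$ and midpoint $b$. Let $I,I_1,I_2$ be this block and its two halves, truncated at $\tau$. If $b>\tau$, then $\Psi_I^*(\gamma_{j+1})\le\Psi^*_{I_1}(\gamma_j)$. For $b\le\tau$ we show
$$\Psi_I^*(\gamma_{j+1})\le\Psi_{I_1}^*(\gamma_j)+\Psi_{I_2}^*(\gamma_j)-\frac\delta{16}\|w_b\|^2. \tag{16}$$
Summing over the dyadic tree then proves the lemma.

Let $Z$ be the sketch used for $w_b$, and put $H_t=I+Z'X_{i(Z),i_t}'X_{i(Z),i_t}Z$. For each of the three blocks, define $\tilde\Psi(w,\gamma)$ like $\Psi(u,\gamma)$, but with $\phi_t'Zw$ in place of $\phi_t'u$ and with $w'H_nw$ in place of $u'C_nu$. Here $n$ is the left end of the block.

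Let $V$ be spanned by $g_{I_1}$, $g_{I_2}$ and the rows after $i(Z)$ up to the end of $I$. Each $\Psi$ depends on $u$ only through $u'S_{i(Z)}^{-1}u$ and the functional $\Lambda(v)=v'u$ on $V$. Likewise, $\tilde\Psi$ depends on $w$ only through $\|w\|^2$ and $\Lambda(v)=v'Zw$. For a given $\Lambda$, the least values of these two squared norms are
$$\max_{v\in V}\frac{\Lambda(v)^2}{v'S_{i(Z)}v}\qquad\text{and}\qquad\max_{v\in V}\frac{\Lambda(v)^2}{\|Z'v\|^2}.$$
By (11), they agree within a factor $e^\delta$. Hence, for all three blocks,
$$\Psi^*(\gamma)\le\tilde\Psi^*(e^\delta\gamma),\qquad\tilde\Psi^*(\gamma)\le\Psi^*(e^\delta\gamma). \tag{17}$$

Put $c=e^\delta\gamma_{j+1}\in[1,2]$ and $g=g_{I_1}$. The maximizer of $\tilde\Psi_{I_1}(\cdot,c)$ is
$$w_*=H_b^{-1}Z'\Big(cg+\sum_{I_1}\nu_ts_t^a\phi_t\Big).$$
Let
$$D=w_*'H_aw_*+\sum_{I_1}\nu_t(\phi_t'Zw_*-s_t^a)^2\ \ge\ \|w_*\|^2.$$
The optimality condition and the Cauchy–Schwarz inequality give $c\,g'Zw\le\sqrt D\,\|w\|_{H_b}$ for every $w$. So $g'ZH_b^{-1}Z'g\le D$, and (6) gives $g'C_b^{-1}g\le e^\delta D$.

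The probe in step 5 therefore has noise of norm at most $3\kappa\sqrt D$. With Lemma 4,
$$\|w_b-w_*\|_{H_b}\le8\kappa\sqrt D,\qquad\|w_b\|^2\le2D.$$

We have $\tilde\Psi_{I_1}(w,c)=\tilde\Psi_{I_1}^*(c)-\|w-w_*\|_{H_b}^2/c$, and
$$\|w-w_*\|_{H_b}^2\ge e^{-\delta}\|w-w_b\|_{H_b}^2-\delta^{-1}\|w_b-w_*\|_{H_b}^2.$$
On $I_2$, moreover, $s_t^a=s_t^b+\phi_t'Zw_b$. Consequently,
$$\tilde\Psi_I(w,c)\le\tilde\Psi_{I_1}^*(c)+\tilde\Psi_{I_2}(w-w_b,e^\delta c)+64\kappa^2D/\delta.$$
Evaluating at $w_*$ shows the surplus due to the larger gain:
$$\tilde\Psi_{I_1}^*(e^\delta c)\ge\tilde\Psi_{I_1}^*(c)+(1-e^{-\delta})D/c\ge\tilde\Psi_{I_1}^*(c)+\delta D/4.$$
Thus $\tilde\Psi_I^*(c)\le\tilde\Psi_{I_1}^*(e^\delta c)+\tilde\Psi_{I_2}^*(e^\delta c)-\delta D/8$. Since $e^{2\delta}c=\gamma_j$, (17) gives (16). ∎

**Proof of Theorem 1** Write $f_t=\phi_t'\theta_{t-1}+\zeta_t$, so that $\zeta_t$ is conditionally $\mathcal N(0,\kappa^2\vartheta_t^2)$. By Assumption 1,
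$$\bar\beta_t=\frac{y_t-\phi_t'\theta_{t-1}}{1+\hat h_t}$$
is determined before $\zeta_t$ is drawn. Put $V_\tau=\sum_{t\le\tau}\vartheta_t^2\bar\beta_t^2$. The self-normalized martingale inequality [1, Theorem 1] states that, except with probability $e^{-L}$, for all $\tau$,
$$\Big|\sum_{t\le\tau}\bar\beta_t\zeta_t\Big|\le\kappa\sqrt{(1+V_\tau)\big(2L+\log(1+V_\tau)\big)}. \tag{18}$$
Work on the event where (18) and Lemmas 2 and 3 hold, and $|\zeta_t|\le L\kappa\vartheta_t$ for all $t$. It has probability at least $1-\eta$.

We prove by induction that round $\tau$ is completed, that $C_\tau^+\approx_\delta A_\tau^+$ and $\|C_\tau^+\|\le e^L$, and that
$$\sum_{t\le\tau}(1+\hat h_t)\beta_t^2+\frac\delta{32}\Omega_\tau\le E_\tau^*+3\delta+\delta\max_{t\le\tau}\beta_t^2. \tag{19}$$

*The round is completed.* Since $E^*_{\tau-1}\le TR^2$, the induction hypothesis gives $\Omega_{\tau-1}\le64TR^2/\delta$. By (11), $|\phi_\tau'u_b|\le2R\|w_b\|$ for active $b$. Hence $\|\phi_\tau^+\|$ and $|\bar\beta_\tau|$ are at most $e^{L/8}$.

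Norm stops once $\sigma\le\frac\kappa2(v'S_iv)^{1/2}$. This takes at most $L$ probes when $\|S_i^{-1}\|\le e^L$. So $p_\tau$ is computed, and it satisfies the hypothesis of Lemma 2(a). This proves the two claims about $C_\tau^+$. Moreover,
$$\sum_{t\le\tau}p_t\le2\rho\sum_{t\le\tau}\min\{1,(\phi_t^+)'(A_{t-1}^+)^{-1}\phi_t^+\}\le3\rho\log\det A_\tau^+=O(\rho dL).$$
By Lemma 2(b), fewer than $N$ rows are stored, so the algorithm does not halt. Also,
$$h_\tau\le\hat h_\tau\le e^{3\delta}\gamma_0h_\tau\le(1+\varepsilon)h_\tau.$$

*The error bound.* All sums below run over $t\le\tau$. Put $\bar s_t=y_t-\beta_t=s_t^0+\zeta_t$, and note that $\sum\vartheta_t^2\le\Omega_\tau$. Applying $C_\tau^+\preceq e^\delta A_\tau^+$ to the vectors $(u,-1,0)$ and $(0,0,1)$ gives
$$\|u\|^2+\sum\nu_t(\phi_t'u-\bar s_t)^2\le e^\delta\Big(\|u\|^2+\sum(\phi_t'u-\bar s_t)^2\Big)+2\delta,$$
$$\sum\nu_t\zeta_t^2\le2L^2\kappa^2(1+\Omega_\tau).$$
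Use these in Lemma 5, together with $(\phi_t'u-s_t^0)^2\le e^\delta(\phi_t'u-\bar s_t)^2+2\zeta_t^2/\delta$ and $\gamma_J=e^{3\delta}$. For every $u$, we obtain
$$2\sum\beta_t(\phi_t'u-s_t^0)+\sum\hat h_t\beta_t^2+\frac\delta{16}\Omega_\tau\le\|u\|^2+\sum(\phi_t'u-\bar s_t)^2+2\delta+\frac\delta{64}(1+\Omega_\tau).$$
Now substitute the identity
$$(y_t-\phi_t'u)^2=\beta_t^2-2\beta_t(\phi_t'u-s_t^0)+2\beta_t\zeta_t+(\phi_t'u-\bar s_t)^2$$
and minimize over $u$. This gives
$$\sum(1+\hat h_t)\beta_t^2+\frac\delta{16}\Omega_\tau\le E_\tau^*-2\sum\beta_t\zeta_t+2\delta+\frac\delta{64}(1+\Omega_\tau).$$
We have $\beta_t=\bar\beta_t-\zeta_t/(1+\hat h_t)$, $V_\tau\le\Omega_\tau\max\bar\beta_t^2$ and $\log(1+V_\tau)=O(L)$. Hence (18) yields
$$2\Big|\sum\beta_t\zeta_t\Big|\le O(\kappa\sqrt L)\big(1+\Omega_\tau+\max\beta_t^2\big)\le\frac\delta{64}\big(1+\Omega_\tau+\max\beta_t^2\big).$$
This proves (19). Together with (1), it implies (4).

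*The cost.* For $k<K$ we have $r^k\le N=\tilde O(d)$, and $r^{K-1}\ge d/r$. By block multiplication, creating a level-$k$ sketch, or a matrix $M^{-1}$ for $r^k$ rows, costs $\tilde O(dr^{k(\omega-1)})$. This happens $O(1+N/r^k+T/r^{2k})$ times. Since $2<\omega\le3$, the total over all levels is $\tilde O(d^\omega+Td)$.

Apart from creating sketches, steps 1–4 cost $\tilde O(d)$ per round. So does updating the two sums in step 5 for all timescales. For a level-$k$ sketch, multiplication by the preconditioner takes one forward and one backward pass through (3), at cost $\tilde O(dr^k)$. Since $r^k\le r\ell(b)$, step 5 costs $\tilde O(d\ell(b))$. Finally, $\sum_{b\le T}\ell(b)\le TJ$.

For the memory bound, we keep the rows, the matrices $M^{-1}$, the first sketch of each level and base, and the $O(1)$ sketches per level that are in service. We also keep $O(1)$ vectors per timescale. The total is $\tilde O(d^2)$ numbers. ∎

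### B. Regret and Identification

Theorem 1 can replace (1) in its two standard uses. Put
$$\mathcal D_\tau=\log\det(A_\tau/\lambda)\le d\log(1+\tau R^2).$$
Since $\prod(1+h_t)=\det(A_\tau/\lambda)$, on the event of Theorem 1,
$$\sum_{t\le\tau}\frac{\hat h_t}{1+\hat h_t}\le(1+\varepsilon)\mathcal D_\tau. \tag{20}$$

**Corollary 1** *Suppose also that $|y_t|\le Y$. Let $\hat y_t$ be $f_t/(1+\hat h_t)$ clipped to $[-Y,Y]$. With probability at least $1-\eta$, for all $\tau\le T$,*
$$\sum_{t\le\tau}(y_t-\hat y_t)^2\le E_\tau^*+(1+\varepsilon)Y^2\mathcal D_\tau+\varepsilon(1+8Y^2).$$

At $\varepsilon=0$, this is the bound of [3], [19].

**Proof** Let $v_t=f_t/(1+\hat h_t)$ and $o_t=(|v_t|-Y)_+$. Expanding the squares gives
$$(y_t-\hat y_t)^2+o_t^2\le(y_t-v_t)^2\le\frac{(y_t-f_t)^2+\hat h_ty_t^2}{1+\hat h_t}.$$
Also $|\beta_t|\le2Y+o_t$, so $\varepsilon\beta_t^2\le8\varepsilon Y^2+o_t^2$. Sum over $t$ and use (4) and (20). ∎

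**Corollary 2** *Under Assumptions 1 and 2, suppose that $y_t=\phi_t'\theta_*+z_t$, where $|z_t|\le\sigma$ and $z_t$ has mean zero given the past, $\phi_t$, $f_t$ and $\hat h_t$. With probability at least $1-2\eta$, for all $\tau\le T$,*
$$(1-3\varepsilon)\sum_{t\le\tau}\frac{(f_t-\phi_t'\theta_*)^2}{1+\hat h_t}\le\lambda\|\theta_*\|^2+(1+\varepsilon)\sigma^2\mathcal D_\tau+\varepsilon(1+2\sigma^2)+\frac{2\sigma^2}\varepsilon\log\frac1\eta.$$

**Proof** Let $Q$ be the sum on the left. In (4), use $E_\tau^*\le\lambda\|\theta_*\|^2+\sum z_t^2$ and $\max\beta_t^2\le2Q+2\sigma^2$. With (20), this gives
$$(1-2\varepsilon)Q\le\lambda\|\theta_*\|^2+(1+\varepsilon)\sigma^2\mathcal D_\tau+\varepsilon(1+2\sigma^2)+2\sum_{t\le\tau}\frac{z_t(f_t-\phi_t'\theta_*)}{1+\hat h_t}.$$
Apply Hoeffding's exponential supermartingale with parameter $\varepsilon/(2\sigma^2)$. Except with probability $\eta$, the last term is at most $\varepsilon Q+(2\sigma^2/\varepsilon)\log(1/\eta)$ for all $\tau$. ∎

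### C. A Discussion of the Cost

The term $Td$ is the size of the input and the total cost of LMS. Up to logarithmic factors, $Td+d^\omega$ is also the best known cost of solving one dense least squares problem with all the data in hand [6]. Predicting at every step against a reacting environment thus adds only factors polynomial in $L/\varepsilon$ to that bound. We prove no lower bound for the term $d^\omega$.

The second tower can also be used alone. By Lemmas 2 and 3, it maintains a spectral approximation with $\tilde O(d)$ rows of an adaptively chosen stream, in $\tilde O(Td+d^\omega)$ operations.

The memory is of the same order as that of RLS, up to the hidden factors. Quadratic memory is known to be necessary for related one-pass regression problems [9].

## IV. CONCLUSIONS

Measured by amortized arithmetic cost and up to logarithmic factors, the question of [21] has a positive answer for horizons $T\ge d^{\omega-1}$. The error guarantee holds from the first round, for any eigenvalue spread, and for data that react to all earlier predictions.

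This is a complexity result in exact arithmetic. The powers of $L/\varepsilon$ are far too large for the algorithm to be used as stated, and we report no experiments. Reducing them is one open problem. Others are to replace the amortized bound by a bound for each step, to allow a forgetting factor, and to carry the method over to temporal difference learning.
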